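# Truthful and Budget Balanced Ridesharing When the Riders Must Drive

Claude

*Autonomous unpublished manuscript*

## Abstract

When shared vehicles are not autonomous, one rider's trip can depend on detours by many others, each of whom must be compensated. We study how this limits truthful, individually rational and weakly budget balanced mechanisms. We use the ridesharing model of Iwase, Stein and Gerding, with private values of time and with travel time counted up to a rider's final arrival. For two-way road networks, vehicles with at least two seats and a sufficiently long (polynomial) time horizon, we give a deterministic polynomial-time mechanism that has all three properties and whose social cost is within a factor $\log^{O(1)}M$ of the optimum. Here $M$ is the product of the number of locations, the number of riders and the ratio of taxi cost to fuel cost. If values of time can range widely, a factor $\Omega(\log M/\log\log M)$ is unavoidable, even with randomization and unlimited computation, and dropping any one of the three assumptions makes the unavoidable factor polynomial in $M$.

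## 1 Introduction

Sharing a vehicle divides its fuel cost among several people and saves the wage of a taxi driver. Unless the vehicle is autonomous, however, one of those people has to drive it. A rider who starts far from any vehicle must be fetched by another rider, who may have had to be fetched as well. Each of them must be paid for lost time whose value only she knows.

Earlier work falls into two groups. The first studies routing without incentives. When riders can switch vehicles, polylogarithmic approximations are known for total distance [Charikar and Raghavachari, 1998] and for makespan [Gørtz et al., 2011]. Recent bounds without switching are given by [Zhao and Xiao, 2026]. In all of these problems, vehicles may move empty.

The second group seeks mechanisms that are dominant-strategy incentive compatible (DSIC), individually rational (IR) and budget balanced (BB). [Kamar and Horvitz, 2009] use Vickrey–Clarke–Groves (VCG) payments, which can run a deficit. [Kleiner et al., 2011] allow one passenger per driver, and [Zhao et al., 2014] obtain BB for their VCG variant only without detours. [Schwarzstein and Schouery, 2020] prove welfare bounds for a single driver whose costs are public. General cost-sharing methods recover costs at a logarithmic loss in social cost [Georgiou and Swamy, 2012; Fu et al., 2013; Dobzinski and Ovadia, 2017]. They assume that removing an agent never makes the others more expensive to serve, which fails when that agent is the driver.

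The closest work is [Iwase et al., 2021]. It formulates a general model with many vehicles, switching, and both autonomous and non-autonomous fleets, and proposes a greedy mechanism for it. Efficiency is evaluated experimentally, for autonomous vehicles, and theoretical bounds are left open. Its budget balanced version of VCG also requires autonomy.

We determine, up to the value of an exponent, what efficiency is achievable with non-autonomous vehicles. Our contributions are as follows.

- We show that the unrestricted model admits no nontrivial worst-case ratio. Suppose that roads may be one-way, or the horizon may be tight, or vehicles have one seat. If values of time can range widely, then no DSIC, IR and BB mechanism has a better worst-case ratio than sending everyone by taxi, and the ratio can be $\Omega(M^{1/3})$ (Theorem 1).
- We show that, for a wide range of values of time, a ratio of $\Omega(\log M/\log\log M)$ remains unavoidable when all three obstacles are removed (Theorem 2).
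- Our main result is that, once they are removed, a deterministic polynomial-time mechanism achieves DSIC, IR, BB and ratio $\log^{O(1)}M$ (Theorem 3). It allows arbitrary origins, destinations and vehicle locations. To our knowledge, it is the first such guarantee with strategic drivers.

Section 2 presents the model and Section 3 the lower bounds. Section 4 develops the mechanism and Section 5 concludes. The longer proofs are in the appendix.

## 2 The Model

We first recall the routing problem of [Iwase et al., 2021] for non-autonomous vehicles, and then the requirements on a mechanism.

### 2.1 The Ridesharing Problem

The road network is a directed graph $(\mathcal V,\mathcal E)$ with $n$ vertices and distances $d$. Crossing an edge takes one time step. The network is *two-way* if it is connected and every edge can be crossed in both directions, in which case we treat edges as undirected. There are $N$ riders and $K\ge1$ vehicles with $w$ seats each. The initial location of a vehicle is its *depot*. Rider $i$ starts at $O_i$ and must be at $D_i\ne O_i$ at the horizon $T$. Let $\ell_i=d(O_i,D_i)$.

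An *allocation* chooses a set $S$ of *served* riders, together with routes for them and for the vehicles. Riders and vehicles can wait at any vertex. A served rider moves only in a vehicle and may switch vehicles. A moving vehicle carries at least one and at most $w$ riders, any of whom can drive. A rider outside $S$ takes a taxi for her whole trip, which takes $\ell_i$ steps and costs $p_i=(\alpha+\beta)\ell_i$. Here $\alpha\ge0$ is the labour cost and $\beta>0$ the fuel cost per step. The fuel cost $c_F$ of the allocation is $\beta$ times the distance covered by the shared vehicles.

The travel time $T_i$ is the time from which rider $i$ stays at $D_i$, and her *delay* is $\hat T_i=T_i-\ell_i$. This is our one change to the model. Iwase et al. stop the clock at the first visit to $D_i$, which would let a rider touch her destination and then drive others at no cost to herself.

Rider $i$ has a value of time $\gamma_i\in[0,\gamma_{\max}]$. The *social cost* is
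$$\sum_i\gamma_iT_i+\sum_{i\notin S}p_i+c_F,$$
and OPT is its minimum over all allocations. We write
$$P=\sum_ip_i,\qquad r=w(\alpha+\beta)/\beta,\qquad M=nN(1+\alpha/\beta).$$

### 2.2 Mechanism Design Formulation

Only the *types* $\gamma_i$ are private. A mechanism maps reported types to an allocation and to payments $x_i\in\mathbb R$ made by the riders. Relative to taking a taxi, rider $i$ gains
$$U_i=p_i\mathbf 1[i\in S]-\gamma_i\hat T_i-x_i .$$
The mechanism is **BB** if $\sum_ix_i\ge c_F$ at every profile. It is **IR** if $U_i\ge0$ whenever $i$ reports truthfully. It is **DSIC** if a truthful report maximizes $U_i$ whatever the others report. It has *ratio* $\rho$ if its social cost under truthful reports is always at most $\rho\cdot\mathrm{OPT}$.

Our lower bounds also cover randomized mechanisms for which all four conditions hold only in expectation over the mechanism's coins.

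## 3 Limits on Efficiency

Sending everyone by taxi is DSIC, IR and BB. It has ratio $r$, because every allocation satisfies $c_F\ge\beta\sum_{i\in S}\ell_i/w$. To do better, a mechanism must rely on drivers, and an indispensable driver can claim a large part of the savings. This hold-up effect is familiar from public goods [Mailath and Postlewaite, 1990] and path auctions [Archer and Tardos, 2002]. We use it in the following form.

**Lemma 1.** *For a DSIC, IR and BB mechanism, a profile $\boldsymbol\gamma$ and types $\gamma_j'\ge\gamma_j$,*
$$\sum_j(\gamma_j'-\gamma_j)\,\mathbb E\big[\hat T_j(\gamma_j',\boldsymbol\gamma_{-j})\big]\le P .$$

*Proof.* By IR for type $\gamma_j'$, type $\gamma_j$ gains at least the $j$-th summand by reporting $\gamma_j'$. By DSIC she gains at least as much by reporting truthfully. By BB, the expected gains at $\boldsymbol\gamma$ sum to at most $P$. ∎

**Theorem 1.** *Let $m\ge2$ and $1/\varepsilon\ge4$ be integers, and let $\gamma_{\max}\ge w(\alpha+\beta)$. Consider a path with $n=m+m/\varepsilon+1$ vertices in one of these cases:*

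- *(a) it is one-way and $T\ge n-1$;*
- *(b) it is two-way and $T=n-1$;*
- *(c) it is two-way, $w=1$ and $T\ge n-1$.*

*There is an instance on this path, with one vehicle and $m+w$ riders, on which every DSIC, IR and BB mechanism has ratio at least $\min\{(1-3\varepsilon)r,\ \varepsilon^2(m-1)/4\}$.*

*Proof.* Number the vertices from $0$, where the vehicle starts. Rider $j\le m$ travels from $j-1$ to $j$. A group of $w$ riders travels from $m$ to the end of the path. Their total fare is $Q=r\beta m/\varepsilon$, and $P\le2Q$.

Serving any group member requires serving every rider $j\le m$. In case (a), only $j$ can cross the edge $(j-1,j)$. In case (b), the vehicle must advance at every step, so the same holds. In case (c), the vehicle's net number of forward crossings of an edge equals the number of served riders whose trips contain that edge. This number is $1$ for $(m,m+1)$, so the vehicle ends beyond $m$, and hence it is $1$ for every earlier edge. In all cases, a served rider $j$ has delay at least $j-1$.

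Suppose the ratio is $\rho\le(1-3\varepsilon)r$. Start from the all-zero profile and raise one rider $j\le m$ to $\gamma'=\varepsilon Q/(\rho m)\le\gamma_{\max}$. Driving straight along the path costs at most $(1+\varepsilon)Q/r+\gamma'm$. The mechanism's expected cost is therefore at most $(1-\varepsilon)Q$, so it serves a group member with probability at least $\varepsilon$. Lemma 1 gives
$$2Q\ge\sum_{j=1}^m\gamma'\varepsilon(j-1)=\frac{\varepsilon^2(m-1)Q}{2\rho}.\qquad∎$$

Letting $m\to\infty$ and then $\varepsilon\to0$ shows that the best worst-case ratio is exactly $r$. Taking $\varepsilon=1/4$, $w\le2$ and $1+\alpha/\beta=m$ gives the bound $\Omega(M^{1/3})$.

Outside these three cases, one rider can do all the driving and return afterwards. This can still be too expensive. An impatient rider should hand the vehicle to a more patient one, who should in turn pass it on.

**Theorem 2.** *Let $w\ge2$, $m\ge2$, $B=64m^2$ and $n=2B^m+1$. Let $T\ge3n$ and $\gamma_{\max}\ge w(\alpha+\beta)n$. There is an instance on a two-way path with $n$ vertices, one vehicle and $m+w$ riders on which every DSIC, IR and BB mechanism has ratio at least*
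$$\min\{r/48,\ 3(m-1)/1024\}=\Omega\big(\min\{r,\ \log n/\log\log n\}\big).$$

*Proof.* The vehicle and rider $1$ start at $0$. Rider $j\in\{2,\dots,m\}$ starts at $B^{j-1}$. Each of these $m$ riders wants to move one step forward. A group of $w$ riders of type $0$ travels from $B^m$ to $2B^m$. Their total fare is $Q=r\beta B^m$, and $P\le2Q$. Suppose the ratio is $\rho\le\min\{r/48,m\}$, and set
$$\gamma_j=\frac{Q}{64\rho mB^j},\qquad\gamma_j'=m\gamma_j\qquad(j\le m).$$

Consider the following allocation. For $j=1,\dots,m$, rider $j$ drives to $B^j$, picks up one rider, drives to her own destination and hands over the vehicle. The group member picked up last then collects the others and completes their trip. Here $T_j\le4B^j$ and the total distance is at most $6B^m$. At the profile $(\gamma_j',\boldsymbol\gamma_{-j})$ we thus have $\mathrm{OPT}\le6Q/r+Q/(8\rho)\le Q/(4\rho)$. By Markov's inequality, the mechanism's cost there is below $Q$ with probability at least $3/4$.

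In that event a group member is served, so the vehicle reaches $B^j$. When it first does, it carries a rider $a\le j$, and $T_a\ge B^j$. If $a<j$, her cost alone is at least $QB/(64\rho m)\ge Q$. Hence $a=j$ and $\hat T_j\ge B^j/2$. Lemma 1 gives
$$2Q\ge\sum_{j=1}^m(m-1)\gamma_j\cdot\tfrac38B^j=\frac{3(m-1)Q}{512\rho}.\qquad∎$$

With $w=m$ and constant $\alpha/\beta$, this bound is $\Omega(\log M/\log\log M)$.

## 4 The RELAY Mechanism

From now on the network is two-way and $w\ge2$. We may assume $w\le N+1$, since further seats are never used. The notation $\tilde O(\cdot)$ hides a factor $c\log^c(2M)$ for an absolute constant $c$.

The mechanism rests on two observations. First, bringing a vehicle to a rider needs only one driver per distance scale, as in Theorem 2. Second, a rider who has been reached can herself drive until her own deadline, so further drivers can be found among the passengers. Each fare can therefore be held up by only logarithmically many riders.

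### 4.1 Decomposition of the Network

Let $L$ be the least integer with $4^L\ge2nN$. A *hierarchy* is a sequence of partitions of $\mathcal V$ into *cells*, one for each level $s=-1,0,1,\dots$, each refining the next. Level $-1$ consists of singletons, and every level $s\ge L$ is $\{\mathcal V\}$. Cells in different levels or hierarchies count as distinct. The next lemma is a weak form of the Ramsey partitions of [Mendel and Naor, 2007].

**Lemma 2.** *One can compute in polynomial time $q=O(\log n)$ hierarchies, a number $5\le\sigma=\tilde O(1)$ and a* home *hierarchy for each vertex, with the following properties for all $s\ge0$. Every level-$s$ cell has diameter at most $\sigma4^s$ with respect to $d$. In the home of a vertex $y$, the level-$s$ cell of $y$ contains all vertices within distance $5\cdot4^s$ of $y$.*

We call the last property *padding*. The cells containing $y$ in its home hierarchy are its *home cells*. A rider's home is that of her origin, and $u_s(i)$ is the level-$s$ home cell of $O_i$. Each cell $u$ has a fixed *centre* vertex and a level $\mathrm{lev}(u)$. Let $k(u)$ be the number of vehicles with depot in $u$.

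We also round the reports. Let $\theta_g=2^g\beta/(N4^L)$, and let $\bar g$ be least with $\theta_{\bar g}>P$. Then $\bar g=\tilde O(1)$. The *class* $g_i$ of rider $i$ is the least $g\in\{0,\dots,\bar g\}$ with $\gamma_i\le\theta_g$, or $\bar g$ if there is none. Her rounded type is $v_i=\theta_{g_i}$. This defines classes for all reports in $[0,\infty)$.

### 4.2 From Plans to Allocations

Let $\bar t$ be least with $4^{\bar t}\ge q(L+2)^24^L$. A *plan* consists of a set $S$ of riders, a level $t_i\in\{0,\dots,\bar t\}$ for each $i\in S$, and a set of edges $F$. Informally, rider $i$ will arrive at time about $4^{t_i}$, and fuel has been set aside for $F$.

Write $d_F$ for distance within $F$. Let $Y_{-1}$ be the set of riders in $S$ whose origin is a depot. For $t\ge0$ let
$$Y_t=\{i\in S:\ t_i\ge t,\text{ and some }j\in Y_{t-1}\text{ has }t_j\ge t\text{ and }d_F(O_i,O_j)\le3\sigma4^t\}.$$
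Taking $j=i$ shows that a rider stays in these sets up to her own level. For a set $X$ of riders, let $\mathrm{St}(X)$ be the least number of edges in a tree containing all their origins and destinations. The *work* of $X$ is $W(X)=\mathrm{St}(X)+\sum_{i\in X}\ell_i/w$.

A plan is *$\kappa$-valid* if it satisfies three conditions.

- **(P1)** For each $i\in S$, we have $\ell_i\le4^{t_i}$, and $F$ connects $O_i$ to $D_i$.
- **(P2)** Each $i\in S$ belongs to $Y_{t_i}$.
- **(P3)** For each level-$t$ cell $u$, the set $\{i\in S:t_i=t,\ u_t(i)=u\}$ has work at most $\kappa\,k(u)4^t$.

The *slot* of a served rider is the triple of her level, class and home. Slots are ordered by increasing level, then by decreasing class, then by home. Serving higher reports first follows [Iwase et al., 2021].

**Lemma 3.** *Fix $\kappa=\tilde O(1)$. There are disjoint, report-independent time windows, one for each slot and in slot order, such that those of level $t$ end by time $\tilde O(4^t)$ and the following holds. Every $\kappa$-valid plan can be turned in polynomial time into an allocation that serves exactly $S$, has each $T_i$ in the window of $i$'s slot, and covers distance $\tilde O(|F|+\sum_{i\in S}\ell_i/w)$.*

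Briefly, at each level vehicles are handed to a well-separated set of riders with late slots. When a region has much work, one of these riders recruits passengers to drive more vehicles. The last window ends at a time $T_0=\tilde O(nN)$, and we assume $T\ge T_0$.

### 4.3 Design of a Monotone Allocation

The plan is assembled from two independent stages, each solved exactly. The first recruits drivers and ignores the number of vehicles. The second rations vehicles and ignores the need for drivers. Ties are broken deterministically within each subproblem.

**Chains.** A *chain* for a cell $u$ of level $s\in\{0,\dots,L\}$ is a sequence of riders $j_0,\dots,j_s$, with repetitions allowed, such that:

- all their origins lie in $u$;
- $O_{j_0}$ is a depot;
- $d(O_{j_0},O_{j_a})<4^a$ for every $a$.

Position $a$ *books* $\max\{4^a,\ell_{j_a}\}$ units of $j_a$'s time, at cost $v_{j_a}$ per unit. For each cell that has a chain, we fix a cheapest one. A rider is *designated* if she belongs to the fixed chain of some cell in her home hierarchy.

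**Stage 1: recruiting.** For each hierarchy $h$, choose a set of *used* cells of level at most $L$. Choose some of them to be *open*, each with a chain. Every rider $i$ with home $h$ is either *dropped* or made a *client* of an open cell $u_s(i)$. The latter requires $u_{-1}(i),\dots,u_s(i)$ all to be used, and it books $\max\{4^s,\ell_i\}$ units of her time. For every rider $i$, whatever her home, let $\tau_i^h$ be her total time booked as a client and in the chains of open cells. Minimize
$$\sum_iv_i\tau_i^h+\beta\sum_{u\text{ used}}4^{\mathrm{lev}(u)}+\sum_{i\text{ dropped}}p_i/\lambda,\tag{1}$$
where $\lambda\ge1$ is a parameter. We take an optimal solution that uses the fixed chains, and denote its value by $V_h$. Let $\tau_i=\sum_h\tau_i^h$.

**Stage 2: rationing.** For a vertex set $J$, let $f_t(J)$ be the sum of $4^{\mathrm{lev}(u')}$ over the distinct home cells $u'$ of level at most $t$ of the vertices in $J$.

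For each cell $u$ of level $t\in\{0,\dots,L\}$, the *candidates* are the riders with $u_t(i)=u$ and $\ell_i\le4^t$. Candidate $i$ has the *bid* $\min\{v_i4^t,\ p_i/\lambda\}$. Select a set $X$ of candidates that minimizes the total bid left out, subject to
$$f_t(\{O_i:i\in X\})+\sum_{i\in X}\ell_i/w\le q(L+3)\,k(u)4^t.\tag{2}$$
Solve a second, separate knapsack problem with $D_i$ in place of $O_i$ in (2). The use of geometric deadlines comes from minimum latency algorithms [Blum et al., 1994].

A candidate *wins level $t$* if both knapsacks select her. She is *refused* if she fails to win some level at which she bids $p_i/\lambda$. Let $s_i=0$ if she is refused, and otherwise let $s_i$ be the first level she wins.

**The plan.** Rider $i$ belongs to $S$ if either of the following holds:

- $\tau_i^h>0$ for a hierarchy $h$ other than her home;
- $\tau_i^h>0$ for her home $h$, and she is designated or not refused.

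Her level $t_i$ is the least $t\ge s_i$ with $4^t\ge\tau_i$.

Let $F_0$ be an edge set that connects $O_i$ to $D_i$ for all $N$ riders and has at most twice the minimum size. Such a set can be found deterministically in polynomial time [Goemans and Williamson, 1995], and it does not depend on the reports. The set $F$ consists of $F_0$ and the following shortest paths:

- from the centre of each used cell to the centre of its parent;
- between consecutive origins in the chain of each open cell;
- from the last origin of that chain to the centre of the cell.

**Lemma 4.** *Every rider wins level $L$, so the plan is well defined. It can be computed in polynomial time, and it is $\kappa$-valid for some $\kappa=\tilde O(1)$ independent of the reports and of $\lambda$.*

Let $\Psi$ be the total bid left out over all knapsacks, and define the cost estimate
$$\Phi=\beta|F_0|+\beta\sum_i\ell_i/w+\sum_hV_h+\Psi .$$

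> **Algorithm 1: RELAY allocation**
> 1. Round the reports, fix the cheapest chains, and solve Stages 1 and 2.
> 2. If $\Phi>P/(4\lambda)$, send everyone by taxi.
> 3. Otherwise, form the plan and apply Lemma 3.

**Lemma 5.** *Fix the other reports. If rider $i$ is served at some report, then she is served at every lower report, and her delay is non-increasing in her report. She is not served in class $\bar g$.*

*Proof.* Only classes affect the allocation, so suppose that her class increases. We use a standard fact. Suppose that $z\,a(\xi)+b(\xi)$ is minimized over a fixed set by $\xi$ at $z$ and by $\xi'$ at $z'>z$. Adding the two optimality inequalities gives $a(\xi')\le a(\xi)$.

Apply this to (1), regarded as a problem over all chains. It shows that no $\tau_i^h$ increases. Applied to the cheapest chain of each cell, it shows that she cannot become designated.

In a knapsack where her bid increases, the same fact shows that she stays selected if she was. In a knapsack where her bid does not increase, nothing changes. Hence a refused rider stays refused, and $s_i$ does not increase. Also, $\Phi$ does not decrease, since its variable terms are minima of non-decreasing functions of $v_i$.

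So if she is served in the higher class, she was served in the lower one, and her level has not increased. Her new slot is then strictly earlier, and by Lemma 3 so is her arrival. A taxi has zero delay, which completes the proof of monotonicity.

In class $\bar g$, booking any of her time costs more than $P$, and thus more than dropping everyone. So $\tau_i=0$. ∎

Designation is needed because a higher report can turn a client into a driver. If refusal were overruled only for actual drivers, a higher report could move a rider out of a taxi and into a delayed trip. Designation avoids this, since it does not depend on which cells are open.

### 4.4 Payments and Guarantees

Taxi users pay nothing to the mechanism. A served rider makes the payment of [Myerson, 1981], normalized at the taxi option:
$$x_i=p_i-\gamma_i\hat T_i(\gamma_i)-\int_{\gamma_i}^\infty\hat T_i(y)\,dy.\tag{3}$$
Here $\hat T_i(y)$ is her delay when she reports $y$. By Lemma 5, a truthful rider gains $U_i=\int_{\gamma_i}^\infty\hat T_i(y)\,dy$, whether or not she is served.

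**Lemma 6.** *There is a number $1\le A=\tilde O(1)$, depending only on $M$, such that for every $\lambda\ge1$ and every truthful profile at which step 3 is reached,*
$$\sum_{i\notin S}p_i\le\lambda\Phi,\qquad\sum_{i\in S}\gamma_iT_i+c_F\le A\Phi,\qquad\sum_iU_i\le A(\Phi+P/\lambda).$$

The last bound holds because each client depends on a single chain, which has at most $L+1$ members.

**Lemma 7.** *For every $\lambda\ge1$, we have $\Phi=\tilde O(\mathrm{OPT})$.*

Briefly, tracing back who fetched whom in an optimal allocation yields a chain for every served rider. We can now prove the main result.

**Theorem 3.** *Suppose the network is two-way, $w\ge2$ and $T\ge T_0=\tilde O(nN)$. With $\lambda=2A$, the RELAY mechanism is deterministic, runs in polynomial time, is DSIC, IR and BB, and has ratio $\log^{O(1)}M$, for every $\gamma_{\max}$.*

*Proof.* A rider of type $\gamma$ who reports $y$ gains $(y-\gamma)\hat T_i(y)+\int_y^\infty\hat T_i$. By Lemma 5 this is at most $\int_\gamma^\infty\hat T_i$, her truthful gain, which is non-negative. This gives DSIC and IR.

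The integral in (3) needs at most $\bar g+1$ runs of Algorithm 1 per rider. The running time is therefore polynomial by Lemmas 2–4.

BB is trivial if the algorithm stops in step 2. Otherwise $\Phi\le P/(8A)$, and Lemma 6 gives
$$\sum_ix_i-c_F=P-\sum_{i\notin S}p_i-\Big(\sum_{i\in S}\gamma_i\hat T_i+c_F\Big)-\sum_iU_i\ \ge\ P-4A\Phi-\frac P2\ \ge\ 0 .$$

Finally, $\sum_i\gamma_i\ell_i\le\mathrm{OPT}$. If step 3 is reached, the social cost is at most $\mathrm{OPT}+3A\Phi$. If not, it is at most $\mathrm{OPT}+P\le\mathrm{OPT}+8A\Phi$. Lemma 7 completes the proof. ∎

## 5 Conclusions

When riders must drive and values of time range widely, truthfulness, individual rationality and budget balance cost a polynomial factor in general. With two-way roads, at least two seats and a long horizon, the best ratio is $\log^{\Theta(1)}M$, and such a ratio is attainable in polynomial time.

The exponent in Theorem 3 is large, and we have not optimized it. RELAY is a worst-case construction, and on instances of everyday size its test in step 2 would send everyone by taxi. Finding the exact exponent and a practical mechanism remains open, as do mixed fleets and guarantees without switching.

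## Ethical Impact

RELAY tends to give driving duties and long waits to riders with low values of time, who may also have low incomes. Individual rationality ensures that no truthful rider is worse off than in a taxi. It does not ensure that the savings are divided fairly.

## References

- A. Archer and É. Tardos. Frugal path mechanisms. *SODA*, 2002.
- E. Arkin, M. Bender, S. Fekete, J. Mitchell and M. Skutella. The freeze-tag problem: How to wake up a swarm of robots. *SODA*, 2002.
- A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan and M. Sudan. The minimum latency problem. *STOC*, 1994.
- M. Charikar and B. Raghavachari. The finite capacity dial-a-ride problem. *FOCS*, 1998.
- S. Dobzinski and S. Ovadia. Combinatorial cost sharing. arXiv:1704.08480, 2017.
- H. Fu, B. Lucier, B. Sivan and V. Syrgkanis. Cost-recovering Bayesian algorithmic mechanism design. arXiv:1305.0598, 2013.
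- K. Georgiou and C. Swamy. Black-box reductions for cost-sharing mechanism design. *SODA*, 2012.
- M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 1995.
- I. L. Gørtz, V. Nagarajan and R. Ravi. Minimum makespan multi-vehicle dial-a-ride. arXiv:1102.5450, 2011.
- A. Gupta, M. Hajiaghayi, V. Nagarajan and R. Ravi. Dial a ride from k-forest. arXiv:0707.0648, 2007.
- M. Haimovich and A. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 1985.
- T. Iwase, S. Stein and E. H. Gerding. A polynomial-time, truthful, individually rational and budget balanced ridesharing mechanism. *IJCAI*, 2021. arXiv:2105.11292.
- E. Kamar and E. Horvitz. Collaboration and shared plans in the open world: Studies of ridesharing. *IJCAI*, 2009.
- A. Kleiner, B. Nebel and V. A. Ziparo. A mechanism for dynamic ride sharing based on parallel auctions. *IJCAI*, 2011.
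- G. Mailath and A. Postlewaite. Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 1990.
- M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *Journal of the European Mathematical Society*, 2007.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- L. Y. Schwarzstein and R. C. S. Schouery. Budget-balanced and strategy-proof auctions for multi-passenger ridesharing. arXiv:2007.09182, 2020.
- D. Zhao, D. Zhang, E. H. Gerding, Y. Sakurai and M. Yokoo. Incentives in ridesharing with deficit control. *AAMAS*, 2014.
- J. Zhao and M. Xiao. Improved approximations for dial-a-ride problems. arXiv:2601.21652, 2026.

## Appendix A: Construction of the Routes

### Proof of Lemma 2

Mark all vertices that have no home yet, and build one hierarchy from the top down. For $s=L-1,\dots,0$, put $\delta=5\cdot4^s$ and split each level-$(s+1)$ cell as follows.

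Let $R$ be the unassigned part of the cell. While $R$ contains a marked vertex $y$, let $m_j$ be the number of marked vertices of $R$ within distance $2j\delta$ of $y$. Take the least $j\ge0$ with $m_{j+1}\le(1+\frac1{2L})m_j$, so that $j=O(L\log n)$. Unmark the $m_{j+1}-m_j$ vertices counted by $m_{j+1}$ but not by $m_j$. Remove from $R$ all vertices within distance $(2j+1)\delta$ of $y$, and make them a new cell. When no marked vertex remains in $R$, split the rest into singletons.

The cells have diameter $O(L\log n)4^s$. Consider a vertex that stays marked. By induction, its ball of radius $\delta$ lies in the parent cell. The ball avoids all cells removed before its own, since otherwise the vertex would have been unmarked. The vertex is within $2j\delta$ of the vertex $y$ from which its own cell was grown, so that cell contains the ball.

Each level unmarks at most a $1/(2L)$ fraction of the marked vertices, so at least half survive. Make this hierarchy their home and repeat. ∎

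### Delivering One Group

The next lemma combines three known ideas: doubling from the freeze-tag problem [Arkin et al., 2002], tour partitioning [Haimovich and Rinnooy Kan, 1985], and routing with one transfer [Gupta et al., 2007; Gørtz et al., 2011].

**Lemma 8.** *Let $X$ be a set of riders with a common home, waiting at their origins. Let $z$ be a rider waiting at her origin with a vehicle. Suppose $1\le m\le|X|$ vehicles, including hers, are available. Suppose these vehicles and the origins and destinations of $X$ are pairwise within distance $\Delta$.*

*Then $X$ can be delivered in time $\tilde O(W(X)/m+\Delta)$ with total distance $\tilde O(W(X)+m\Delta)$. If $z\in X$, her vehicle ends at $D_z$. Otherwise she and her vehicle end at $O_z$. All other vehicles end where they started. The routes can be computed in polynomial time.*

*Proof.* Choose $m-1$ riders of $X\setminus\{z\}$ as extra drivers. In each round, every vehicle that has a driver takes one waiting driver to an idle vehicle, as long as any remain. After $\lceil\log_2m\rceil$ rounds all vehicles have drivers. Each round takes time $O(\Delta)$, and the total distance is $O(m\Delta)$.

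For each remaining rider $i$ of $X$, her *scale* is the least $e\ge0$ with $\ell_i\le4^e$, and her *hub* is the centre of $u_e(i)$. Note that $4^e\le4\ell_i\le4\min\{\Delta,\mathrm{St}(X)\}$. By doubling a minimum spanning tree, compute a tour of length at most $4\,\mathrm{St}(X)$ through all origins and destinations of $X$, made of shortest paths between them.

For each scale $e$ that occurs, cut the tour into $O(\mathrm{St}(X)/4^e)$ arcs of length at most $4^e$. Consider two riders of scale $e$ whose origins share an arc, or whose destinations share an arc. Their origins are within $3\cdot4^e$ of each other, so by padding they have the same hub.

Group the riders of scale $e$ by the arc of their origin, and split each group into the fewest loads of at most $w-1$ riders. A round trip of length $O(\sigma4^e)$ from the start of the arc takes one load to its hub. If $X_e$ is the set of riders of scale $e$, these trips have total length
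$$O(\sigma)\sum_e\Big(\mathrm{St}(X)+\frac{4^e|X_e|}{w-1}\Big)=\tilde O(W(X)).$$
Insert the trips into the tour. Without cutting any trip, split the result into at most $m$ pieces of length $\tilde O(W(X)/m+\Delta)$. Each vehicle reaches the start of one piece within distance $O(\Delta)$ and follows it. When all have finished, repeat the construction with destinations to take the riders home from their hubs.

It remains to deliver the drivers. In each round, pair up the vehicles that still have drivers. One vehicle of each pair, never that of $z$, returns to its starting point. The other meets it there and takes its driver to her destination. This needs $O(\log m)$ rounds of duration $O(\Delta)$, and total distance $O(m\Delta)$. Finally $z$ drives to $D_z$ or $O_z$, as required. ∎

### Proof of Lemma 3

Each level $t$ consists of a *handover step* followed by the windows of its slots. Between these periods, every undelivered rider waits at her origin.

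**Handovers.** After handover $t$ we maintain a set $Z_t\subseteq Y_t$ of *keepers* with two properties:

- each undelivered keeper has a vehicle of her own parked at her origin;
- each $i\in Y_t$ has a keeper $z$ with $d_F(O_i,O_z)\le12\sigma4^t$ whose slot is not earlier than hers.

For $Z_{-1}$, take a rider with the latest slot at each depot where riders of $S$ start.

For $t\ge0$, scan $Y_t$ from the latest slot to the earliest. Add a rider to $Z_t$ unless her origin is within $d_F$-distance $12\sigma4^t$ of that of a rider already added. This gives the second property.

For $y\in Z_t$, take $j\in Y_{t-1}$ as in the definition of $Y_t$, and let $z\in Z_{t-1}$ be the keeper of $j$. Then $t_z\ge t_j\ge t$, so $z$ is undelivered and still has her vehicle. A path in $F$ of length at most $3\sigma4^t+12\sigma4^{t-1}=6\sigma4^t$ joins $O_y$ to $O_z$. By the separation of $Z_t$, these paths are vertex-disjoint for different $y$.

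If $O_y=O_z$, then $y$ takes over the vehicle where it stands. Otherwise $z$ fetches $y$ and drives back to $O_z$, and $y$ then drives to $O_y$. The step takes time $O(\sigma4^t)$ and total distance at most $3|F|$.

The windows use Lemma 8 with a keeper as $z$. They therefore displace a vehicle only when its keeper is delivered. This happens at most once per level, and by (P1) the displacement is at most $4^t$. So whenever Lemma 8 is invoked at level $t$, each vehicle is within $\sum_{s=0}^t(6\sigma+1)4^s\le10\sigma4^t$ of its depot.

**Light components.** Fix a slot with level $t$ and home $h$. By (P2), each of its riders has an undelivered keeper in her component of $F$. The *weight* of a component is its number of edges plus the sum of $\ell_i/w$ over the slot's riders who start in it. A component is *light* if its weight is at most $4^t$, and *heavy* otherwise.

In each light component that contains riders of the slot, apply Lemma 8 with one of their keepers, with $m=1$, and with $\Delta$ equal to its number of edges. These groups are served in parallel. By (P1), each needs time and distance $\tilde O(\text{weight})$.

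**Heavy components.** Next, let $t'$ be least with $4^{t'}\ge3\sigma4^t$, and group the remaining riders of the slot by $u_{t'}(i)$. Consider a group $X$ with cell $u^+$, whose diameter is at most $\Delta=\sigma4^{t'}=\tilde O(4^t)$. By padding, $u^+$ contains every vertex within $15\sigma4^t$ of an origin of $X$. For each $i\in X$ it thus contains:

- her destination;
- her keeper, who lies in a heavy component and so is still waiting;
- the current position of every vehicle with depot in $u_t(i)$.

Let $k$ be the total number of these vehicles. Different groups have disjoint cells, so they can be served in parallel.

Let $F^+$ consist of the edges of $F$ with both ends in $u^+$, and put $\omega=|F^+|+\sum_{i\in X}\ell_i/w$. We bound $W(X)$ in three ways.

1. By (P3), each cell $u_t(i)$ with $i\in X$ contains a depot. Joining the trees for these cells by paths of length at most $\Delta$ gives $W(X)=\tilde O(k4^t)$.
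2. Trivially, $W(X)=O(|X|\Delta)$.
3. Consider a component $C$ of $F^+$ that contains an origin or destination of $X$. If $C$ has fewer than $4^t$ edges, all neighbours of its vertices lie in $u^+$. It is then a whole component of $F$, it is heavy, and its riders from this slot all belong to $X$. In either case $C$ accounts for at least $4^t$ of $\omega$. Hence $\omega\ge4^t$, and there are at most $\omega/4^t$ such components. Joining them gives $W(X)\le\omega+\Delta\omega/4^t=\tilde O(\omega)$.

Apply Lemma 8 with the keeper of any rider of $X$ and with $m=\min\{k,|X|,\lceil\omega/4^t\rceil\}$. The three bounds give time $\tilde O(4^t)$ and distance $\tilde O(\omega)$.

**Totals.** Each slot fits in a window of fixed length $\tilde O(4^t)$ and uses distance $\tilde O(|F|+\sum_{i\in S}\ell_i/w)$. There are $\tilde O(1)$ slots and handover steps. A rider is at $O_i\ne D_i$ when her window opens and is at $D_i$ for good when it closes, so $T_i$ lies in the window. ∎

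## Appendix B: Analysis of the Mechanism

We use the following bound. If a vertex set $J$ lies on a walk with at most $4^t$ edges, where $0\le t\le L$, then
$$f_t(J)\le q(L+2)4^t.\tag{4}$$
Indeed, for $0\le s\le t$, cut the walk into at most $4^{t-s}$ pieces of length at most $4^s$. By padding, the vertices of one piece have at most $q$ home cells of level $s$. So level $s$ contributes at most $q4^t$. Level $-1$ contributes at most $(4^t+1)/4$.

### Proof of Lemma 4

**The plan is well defined.** A walk with at most $2n\le4^L$ edges visits all vertices, and $\sum_i\ell_i/w\le4^L$. By (4), the set of all candidates is feasible at level $L$. Bids are positive, so everyone wins that level. In each hierarchy a rider has at most $(L+1)^2+1$ bookings, each of at most $4^L$ units. Hence $t_i\le\bar t$.

**Running time.** A cheapest chain is found by trying each depot and filling the positions independently.

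Stage 1 is a dynamic program over the tree of cells. The state at a cell is the level of the lowest open ancestor from which it can be reached through used cells, or "none". Given the state, and whether the cell is unused, used or open, its children are independent. At a singleton, each rider with this home takes the cheaper of being dropped and being a client.

In Stage 2, the cells counted by $f_t$ form a forest. Attach each candidate as a leaf of weight $\ell_i/w$ below the home singleton of her origin, or of her destination. The task is to choose a rooted subforest of bounded weight that contains the largest total bid. Weights are polynomially bounded multiples of $1/(4w)$, so the standard tree knapsack dynamic program is exact and polynomial.

**(P1).** A served rider has a booking, so $\ell_i\le\tau_i\le4^{t_i}$. Also $F_0\subseteq F$.

**(P2).** Consider an open cell of level $s$ with chain $j_0,\dots,j_s$. Each $j_a$ is served, because either the hierarchy is not her home or she is designated. Moreover $t_{j_a}\ge a$. We have $j_0\in Y_{-1}$ and $d_F(O_{j_a},O_{j_{a+1}})\le5\cdot4^a$. By induction, $j_a\in Y_{a-1}$ for all $a$.

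A served client $i$ of this cell has $t_i\ge s$. Following the centres of her home cells gives
$$d_F(O_i,O_{j_s})\le\sum_{a=0}^s\sigma4^a+\sigma4^s\le3\sigma4^s,$$
so $i\in Y_s$. Every served rider is a client or a chain member of an open cell, and so belongs to $Y_{t_i}$.

**(P3).** First consider the winners in a cell $u'$ of level $s$. There are none if $k(u')=0$. By padding, their origins and destinations lie in $u'$. Let $J$ be the set of their origins, or of their destinations. For each cell counted in $f_s(J)$, join its centre to the centre of its parent if its level is below $s$, and to the centre of $u'$ otherwise. This connects $J$ to the centre of $u'$ using $O(\sigma)f_s(J)$ edges. By (2), the winners have work $\tilde O(k(u')4^s)$.

Now let $X$ be the set in (P3) for a level-$t$ cell $u$, and assume it is nonempty. Its origins and destinations lie in $u$. Each $i\in X$ is a client of an open cell inside $u$, or holds a position $a\le t$ in the chain of an open cell. In the second case, that chain's depot is within $4^t$ of $O_i$ and so lies in $u$. In both cases $k(u)\ge1$.

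The riders of $X$ who are not refused are winners in subcells $u'$ of $u$ of level at most $t$. At each level the numbers $k(u')$ sum to at most $k(u)$, so at most $k(u)$ subcells have winners. Joining their trees by paths of length at most $\sigma4^t$ gives work $\tilde O(k(u)4^t)$.

A refused rider of $X$ is designated or is booked outside her home. So she belongs to a fixed chain whose depot lies in $u$, or to the fixed chain of an ancestor of $u$. There are at most $q(L+1)k(u)+L+1$ such chains, each with at most $L+1$ members. Each of these riders adds $O(\sigma4^t)$ to the work. Hence $W(X)=\tilde O(k(u)4^t)$. ∎

### Proof of Lemma 6

A rider outside $S$ is dropped in her home hierarchy or is refused. Either way she contributes $p_i/\lambda$ to $\Phi$. This proves the first bound.

Let $b_i\le p_i/\lambda$ be the largest bid of rider $i$ that is left out, or $0$ if there is none. Suppose $i\in S$ and $4^{t_i}>4\tau_i$. Then $t_i=s_i\ge1$ and $\ell_i\le4^{t_i-1}$. So she is not refused, and she is a candidate who does not win level $t_i-1$. Her bid there must be $v_i4^{t_i-1}$. Therefore every served rider satisfies $v_i4^{t_i}\le4(v_i\tau_i+b_i)$, and Lemma 3 gives
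$$v_iT_i=\tilde O(v_i\tau_i+b_i).\tag{5}$$
Served riders have $\gamma_i\le v_i$, so $\sum_{i\in S}\gamma_iT_i=\tilde O(\Phi)$. Each used cell $u$ adds $O(\sigma4^{\mathrm{lev}(u)})$ edges to $F$, so Lemma 3 also gives $c_F=\tilde O(\Phi)$. This proves the second bound.

For the third, fix $i$ and the other reports. Write $\tau_i^h(g)$ and $V_h(g)$ for the values when $i$ is in class $g$. Each class $g<\bar g$ is an interval of length at most $\theta_g$, and class $\bar g$ has zero delay. Applying (5) in each class where she is served gives
$$U_i=\tilde O\Big(\frac{p_i}\lambda+v_i\tau_i+\sum_h\sum_{g>g_i}\theta_g\tau_i^h(g)\Big).\tag{6}$$
Evaluating the optimal solution for class $g$ at class $g-1$ gives $V_h(g)-V_h(g-1)\ge\frac12\theta_g\tau_i^h(g)$. The inner sum in (6) is thus at most $2(V_h(\bar g)-V_h(g_i))$.

To bound this difference, modify the actual Stage 1 solution. Close each open cell whose chain contains $i$ and drop its clients. Drop $i$ too if she is a client. The new solution books none of her time, so its cost does not depend on her class. Hence $V_h(\bar g)-V_h(g_i)$ is at most the sum of $p_j/\lambda$ over the newly dropped riders $j$.

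Each rider $j$ is a client of at most one cell, and only in her home. She is therefore newly dropped for at most $L+2$ pairs $(i,h)$. Summing (6) over $i$ gives $\sum_iU_i=\tilde O(\Phi+P/\lambda)$. None of the hidden factors depends on $\lambda$. ∎

### Proof of Lemma 7

Fix an optimal allocation, with served set $S^*$, travel times $T_i^*$ and set of driven edges $E^*$. We have $\mathrm{OPT}\ge\beta$ and $v_i\le2\gamma_i+\theta_0$. Therefore
$$\sum_{i\in S^*}v_i\min\{T_i^*,4^L\}\le3\,\mathrm{OPT}.\tag{7}$$

**The first two terms of $\Phi$.** The set $E^*$, together with shortest paths for the taxi users, connects all origin–destination pairs. So $\beta|F_0|\le2\,\mathrm{OPT}$. Also $\beta\sum_i\ell_i/w\le\mathrm{OPT}$, because a vehicle carries at most $w$ riders and $p_i\ge\beta\ell_i$.

**Stage 2.** For a cell $u$ of level $t$, let $X$ be the set of its candidates in $S^*$ with $T_i^*\le4^t$. A vehicle that carries such a rider has its depot within $2\cdot4^t$ of her origin, and hence in $u$. The first $4^t$ steps of these at most $k(u)$ vehicles visit all origins and destinations of $X$. They also carry these riders the whole way, so $\sum_{i\in X}\ell_i/w\le k(u)4^t$.

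By (4) and the subadditivity of $f_t$, the set $X$ is feasible in both knapsacks. A candidate outside $X$ bids at most $p_i$ if $i\notin S^*$, and at most $v_i\min\{T_i^*,4^L\}$ otherwise. Each rider is in at most $2(L+1)$ knapsacks, so (7) gives $\Psi=O(L)\,\mathrm{OPT}$.

**Extracting chains.** We claim that every $i\in S^*$ has a level $s(i)\in\{0,\dots,L\}$ such that:

1. $4^{s(i)}\le T_i^*$;
2. $E^*$ contains a simple path from $O_i$ with at least $4^{s(i)}$ edges;
3. $u_{s(i)}(i)$ has a chain of riders from $S^*$ with $T^*_{j_a}\ge4^a$ for all $a$.

If $O_i$ is a depot, take $s(i)=0$ and the chain consisting of $i$.

Otherwise, a vehicle was driven to $O_i$ before she first moved, by a rider whose own first move was strictly earlier. Repeating this argument gives riders $i_0,\dots,i_m=i$ such that $y=O_{i_0}$ is a depot and each $i_b$ arrives at $O_{i_{b+1}}$ no later than $i_{b+1}$ first departs. By induction on $b$, this arrival occurs at time at least $d(y,O_{i_{b+1}})$. Thus
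$$T^*_{i_b}\ge d(y,O_{i_{b+1}})\quad(b<m),\qquad T_i^*\ge d(y,O_i),$$
and $E^*$ connects $y$ to $O_i$. Put $s(i)=\lfloor\log_4d(y,O_i)\rfloor$, which gives properties 1 and 2.

For $a\le s(i)$, let $j_a=i_b$ for the least $b$ with $d(y,O_{i_{b+1}})\ge4^a$. Then $T^*_{j_a}\ge4^a$ and $d(y,O_{j_a})<4^a$. In particular $O_{j_0}=y$. All these origins are within $4^{s(i)+1}+4^{s(i)}$ of $O_i$, so by padding they lie in $u_{s(i)}(i)$. This proves the claim.

**Stage 1.** In hierarchy $h$, drop the riders with home $h$ who are outside $S^*$. Make every other rider $i$ with home $h$ a client of $u_{s(i)}(i)$. Open each such cell with the chain of one of its clients, and use only the cells that the clients require.

The dropped riders cost at most OPT. Only riders $j\in S^*$ are booked. Each has at most $(L+1)^2+1$ bookings, of at most $\min\{T_j^*,4^L\}$ units each. By (7), the bookings cost $O(L^2)\,\mathrm{OPT}$.

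By property 2 and padding, every used cell of level $s\ge0$ contains at least $4^s$ edges of $E^*$. Cells of one level are disjoint, so each level costs at most $\beta|E^*|\le\mathrm{OPT}$. The same bound holds at level $-1$, since every used singleton is an endpoint of an edge of $E^*$.

Hence $V_h=O(L^2)\,\mathrm{OPT}$. Summing over the $q$ hierarchies gives $\Phi=\tilde O(\mathrm{OPT})$. ∎
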